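# On attainability in semidefinite relaxations of quadratic optimization problems: keeping the Frank-Wolfe theorem inside the doubly nonnegative cone requires exponential size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The completely positive reformulation of a simplicial quadratic optimization problem attains its optimal value whenever this value is finite. We show that this property is lost in every semidefinite relaxation of subexponential size which is independent of the objective and at least as tight as the doubly nonnegative one. On most members of an explicit family of problems with optimal value one, such a relaxation has value zero and no optimal solution. The doubly nonnegative relaxation itself has the property exactly for matrices of order $n\le4$. Among the same relaxations, size $2^{\Theta(n)}$ is necessary and sufficient for improving every finite but inexact doubly nonnegative bound. For problems with $d$ indicator variables, size $2^{\Theta(d)}$ is necessary and sufficient for attainability in objective-independent refinements of the Shor relaxation. No complexity-theoretic hypothesis is used.

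**Keywords** — Attainability, copositive optimization, doubly nonnegative relaxation, extension complexity, Frank-Wolfe theorem

**AMS Subject Classification:** 90C20, 90C22, 90C26, 14P10

## 1 Introduction

Let $\mathsf G$ be a symmetric $n\times n$ matrix and let $\mathbf a\in\mathbb R^n_+\setminus\{\mathbf o\}$. We study the simplicial quadratic optimization problem

$$p^*=\inf\{\mathbf y^\top\mathsf G\mathbf y:\ \mathbf a^\top\mathbf y=1,\ \mathbf y\in\mathbb R^n_+\}\tag{SQP}$$

and its conic relaxations

$$\mu(\mathcal C)=\inf\{\langle\mathsf G,\mathsf Y\rangle:\ \mathbf a^\top\mathsf Y\mathbf a=1,\ \mathsf Y\in\mathcal C\}.\tag{R}$$

Here $\mathcal C$ is a convex cone which contains the completely positive cone $\mathcal{CP}^n=\operatorname{conv}\{\mathbf y\mathbf y^\top:\mathbf y\in\mathbb R^n_+\}$ and does not depend on $(\mathsf G,\mathbf a)$. We say that $\mathcal C$ has the *Frank-Wolfe property* if, for all $\mathsf G$ and $\mathbf a$, the value $\mu(\mathcal C)$ is attained whenever it is finite.

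Every feasible quadratic optimization problem (QP) over a polyhedron can be brought into the form (SQP). Bomze and Yıldırım [3] extend an irreducibility lemma of Hildebrand [10] and deduce that $\mathcal{CP}^n$ has the Frank-Wolfe property, with $\mu(\mathcal{CP}^n)=p^*$. This gives a new proof of the theorem of Frank and Wolfe [8], and it complements Burer's exactness result [4]. Many extensions of the Frank-Wolfe theorem to other feasible sets are known; see, e.g., [5, 16, 17].

The problem handed to a solver, however, does not involve $\mathcal{CP}^n$. This cone is replaced by the doubly nonnegative cone $\mathcal{DNN}^n$, which consists of the positive-semidefinite matrices with nonnegative entries, or by a tighter semidefinite representable cone. Exactness is then lost, and the relaxation may even be unbounded [24]. A zero duality gap and dual attainability survive [12]. We ask whether primal attainability can be preserved as well.

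There is some reason for hope. The cone of nonnegative matrices has the Frank-Wolfe property because it is polyhedral, and the positive-semidefinite cone has it by [3, Corollary 2.2]. Yet we will see that no cone of subexponential semidefinite size between $\mathcal{CP}^n$ and their intersection has it.

### 1.1 Our contribution; organization of the paper

The *size* of a relaxation is the total order of its semidefinite constraints. Auxiliary variables and arbitrary real coefficients are allowed (see Section 1.2). Our main result is Theorem 3.2. For $n\ge10$ and $k=\lfloor(n-1)/9\rfloor$, it implies the following.

> *If a convex cone $\mathcal C$ of size $N$ satisfies $\mathcal{CP}^n\subseteq\mathcal C\subseteq\mathcal{DNN}^n$ and has the Frank-Wolfe property, then $N\ge 2^k/(k+2)$.*

More precisely, we give one explicit family of problems with $p^*=1$, indexed by a set and a real parameter vector. For generic parameters, any cone of size $N$ in this range has the unattained value $\mu(\mathcal C)=0$ on all but a fraction $(k+2)N2^{-k}$ of the sets. Three further results accompany this one.

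- The cone $\mathcal{DNN}^n$ has the Frank-Wolfe property if and only if $n\le4$ (Theorem 3.1).
- The least size of a cone between $\mathcal{CP}^n$ and $\mathcal{DNN}^n$ which strictly improves every finite, inexact doubly nonnegative bound is $2^{\Theta(n)}$ (Theorem 4.1).
- For QPs with $d$ indicator variables, the least size of an objective-independent refinement of the Shor relaxation which attains all its finite values is $2^{\Theta(d)}$. Exponential size is already needed to obtain a positive bound on all weighted subset selection problems with one observation and optimal value one (Theorem 4.2).

The closest earlier results are of two kinds. Bodirsky, Kummer and Thom [2] show that the copositive cone, and hence $\mathcal{CP}^n$, has no semidefinite representation for $n\ge5$. This rules out exactness, but not attainability. Lee, Raghavendra and Steurer [15] prove lower bounds on the size of semidefinite relaxations of combinatorial problems. There the feasible sets are finite, and the relaxation has to be exact or meet a prescribed accuracy.

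For attainability we must exclude every positive bound, however small. In the Boolean setting, lower bounds of this kind are known to imply circuit lower bounds [11]. Our argument relies on the unbounded continuous variables instead.

We use the factorization of lifts from [9, 23], and the idea of expanding a semialgebraic certificate at a generic point, due to Scheiderer [21] (see also [7]). The new ingredient is Lemma 2.2, a rank inequality for the resulting first-order data. Its counting step is modelled on the classical rank bound for set disjointness [13].

Section 2 contains the rank results. Section 3 applies them to (R). Section 4 gives matching upper bounds and treats indicator variables. A standard fact on semialgebraic functions is proved in an appendix, Section 5.

### 1.2 Notation; background on semidefinite lifts

We write $[1\!:\!m]=\{1,\dots,m\}$, $\mathbf e_i$ for the unit vectors, $\mathbf o$ for the zero vector, and $\mathbb R^m_{++}$ for the open positive orthant. The space $\mathcal S^n$ of symmetric matrices carries the trace inner product, $\mathcal S^n_+$ is its positive-semidefinite cone, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The dual cone of $\mathcal C$ is $\mathcal C^*$. It is standard that $(\mathcal{DNN}^n)^*$ consists of the sums of a positive-semidefinite and a nonnegative symmetric matrix.

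A set $\mathcal R\subseteq\mathcal S^n$ *has size* $N$ if

$$\mathcal R=\pi(\mathcal A\cap\mathcal S^N_+)\tag{1}$$

for an affine subspace $\mathcal A\subseteq\mathcal S^N$ and an affine map $\pi$. Several semidefinite constraints and linear inequalities fit into (1) as diagonal blocks. Linear equations do not increase the size.

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities, and a map is semialgebraic if its graph is. We use two basic facts [6]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is continuous outside the zero set of some nonzero polynomial.

The following lemma is well known [9].

**Lemma 1.1.** *Let $\mathcal R$ be as in (1), and suppose that $c=\inf\{\langle\mathsf G,\mathsf Y\rangle:\mathsf Y\in\mathcal R\}$ is finite. Then there is $\mathsf M\in\mathbb R^{N\times N}$ with*

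$$\langle\mathsf G,\pi(\mathsf X)\rangle-c=\|\mathsf M\mathsf X^{1/2}\|^2\qquad\text{for all }\mathsf X\in\mathcal A\cap\mathcal S^N_+ .$$

*Proof.* The range of a matrix of maximal rank in $\mathcal A\cap\mathcal S^N_+$ contains the ranges of all the others. After restriction to this subspace, the Slater condition holds. Semidefinite duality then gives an optimal dual slack matrix. Extended by zero, it is a matrix $\mathsf W\in\mathcal S^N_+$ with $\langle\mathsf G,\pi(\mathsf X)\rangle-c=\langle\mathsf W,\mathsf X\rangle$ on $\mathcal A\cap\mathcal S_+^N$. Take $\mathsf M=\mathsf W^{1/2}$. □

## 2 Rank results

Throughout this section, $k$ is a positive integer and $m=3k$. We start with a counting device.

**Lemma 2.1.** *Let $\Gamma$ be a finite set. For each $X\subseteq\Gamma$, let $E_X$ be a subspace of a fixed vector space of dimension $r$. Call $X$ exceptional if $E_X\not\subseteq\sum_{X'\not\subseteq X}E_{X'}$. Then at most $r$ sets are exceptional.*

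*Proof.* List the subsets by nonincreasing cardinality. No set listed before $X$ is contained in $X$. Hence the dimension of the sum of the subspaces listed so far increases at every exceptional set. □

In the next lemma, a squared norm can be lowered by one whenever $S$ meets $T$. If the matrices are small, two linear dependences carry this possibility over to a disjoint pair, where the squared norm is less than one.

**Lemma 2.2.** *Let $\kappa\in\mathbb R$ and let $\mathcal T$ be a family of subsets of $[1\!:\!m]$. Suppose that there are numbers $c_T>0$ and $N\times N$ matrices $\mathsf M_T$, $\mathsf C_S$, $\mathsf B_{S,i}$ such that*

$$\Big\|\mathsf M_T\Big(\mathsf C_S+\sum_{i=1}^mh_i\mathsf B_{S,i}\Big)\Big\|^2=\Big(\sum_{i\in S\cap T}h_i-1\Big)^2+\kappa|S\cap T|-c_T\tag{2}$$

*for all $T\in\mathcal T$, $S\subseteq[1\!:\!m]$ and $\mathbf h\in\mathbb R^m$. Then $|\mathcal T|\le(k+2)N4^k$.*

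*Proof.* Let $T\in\mathcal T$ and $i,j\in S\cap T$. For $\mathbf h=t(\mathbf e_i-\mathbf e_j)$, the right-hand side of (2) does not depend on $t$. Therefore

$$\mathsf M_T\mathsf B_{S,i}=\mathsf M_T\mathsf B_{S,j}\qquad\text{for }i,j\in S\cap T.\tag{3}$$

For $T\notin\mathcal T$ we let $\mathsf M_T$ be the zero matrix, so that (3) holds for every $T$. For $T\in\mathcal T$, the choices $\mathbf h=\mathbf e_i$ and $\mathbf h=\mathbf o$ give

$$\|\mathsf M_T\mathsf C_S+\mathsf M_T\mathsf B_{S,i}\|^2=\|\mathsf M_T\mathsf C_S\|^2-1\qquad\text{for }i\in S\cap T,\tag{4}$$

$$\|\mathsf M_T\mathsf C_S\|^2=1-c_T\qquad\text{if }S\cap T=\emptyset .\tag{5}$$

Split $[1\!:\!m]$ into sets $I$ and $J$ with $|I|=2k$ and $|J|=k$. Write $T_I=T\cap I$ and $T_J=T\cap J$. We single out two kinds of sets $T$.

*First kind.* Fix $T_I$, and assign to each $X\subseteq J$ the row space of $\mathsf M_{T_I\cup X}$. We say that $T$ is of the first kind if $T_J$ is exceptional for this family. By Lemma 2.1, there are at most $4^kN$ such sets $T$.

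*Second kind.* Fix $T_J$ and put $R=J\setminus T_J$. For $X\subseteq I$, stack $\mathsf C_{X\cup R}$ and the matrices $\mathsf B_{X\cup R,j}$, $j\in J$, into a matrix $\mathsf Z_X\in\mathbb R^{(k+1)N\times N}$. Assign to $X$ the line spanned by

$$(\mathsf Z_X\mathsf Z_X^\top,1)\in\mathcal S^{(k+1)N}\times\mathbb R .$$

The ambient space has dimension at most $(k+1)^2N^2$. We say that $T$ is of the second kind if $I\setminus T_I$ is exceptional for this family. The number of such sets $T$ is at most

$$2^k\min\{4^k,(k+1)^2N^2\}\le(k+1)N4^k,$$

where we bounded the minimum by the geometric mean.

It remains to show that every $T\in\mathcal T$ is of one of the two kinds. Suppose that $T\in\mathcal T$ is of neither kind, and let $R=J\setminus T_J$. Since $T$ is not of the first kind, there are matrices $\mathsf P_{X'}$ with

$$\mathsf M_T=\sum_{X'\subseteq J,\ X'\cap R\ne\emptyset}\mathsf P_{X'}\mathsf M_{T_I\cup X'}.$$

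Choose an element of $X'\cap R$ for each term, and group the terms by this element. We obtain $\mathsf M_T=\sum_{j\in R}\mathsf H_j$, where $\mathsf H_j$ is a sum of terms with $j\in X'$.

Now let $X\subseteq I$ contain some $i\in T_I$, and put $S=X\cup R$. For each term of $\mathsf H_j$, both $i$ and $j$ lie in $S\cap(T_I\cup X')$. By (3), $\mathsf H_j\mathsf B_{S,i}=\mathsf H_j\mathsf B_{S,j}$, and hence

$$\mathsf M_T\mathsf B_{S,i}=\sum_{j\in R}\mathsf H_j\mathsf B_{S,j}.\tag{6}$$

The right-hand side no longer involves $i$. For an arbitrary $X\subseteq I$ we may therefore define

$$\psi(X)=\Big\|\mathsf M_T\mathsf C_{X\cup R}+\sum_{j\in R}\mathsf H_j\mathsf B_{X\cup R,j}\Big\|^2-\|\mathsf M_T\mathsf C_{X\cup R}\|^2+1 .$$

Both squared norms have the form $\|\mathsf K\mathsf Z_X\|^2=\langle\mathsf K^\top\mathsf K,\mathsf Z_X\mathsf Z_X^\top\rangle$ with $\mathsf K$ independent of $X$. Thus $\psi(X)$ is a linear function of $(\mathsf Z_X\mathsf Z_X^\top,1)$.

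By (4) and (6), $\psi(X)=0$ whenever $X\not\subseteq I\setminus T_I$. Since $T$ is not of the second kind, it follows that $\psi(I\setminus T_I)=0$. But $(I\setminus T_I)\cup R$ is disjoint from $T$, so (5) yields $\psi(I\setminus T_I)\ge c_T>0$. This is a contradiction. □

A semidefinite lift need not depend linearly, or even continuously, on the point that is lifted. We now show that it still produces the identities (2), by expanding it at a generic point at infinity.

**Theorem 2.1.** *Let $\mathcal R\subseteq\mathcal S^n$ have size $N$, let $\kappa\in\mathbb R$, and let $\mathsf Y_S:\mathbb R^{2m}_{++}\to\mathcal R$ be a semialgebraic map for each $S\subseteq[1\!:\!m]$. There is a nonzero polynomial $\eta$ such that the following holds for every $\boldsymbol\theta\in\mathbb R^m_{++}$ with $\eta(\boldsymbol\theta)\ne0$. If matrices $\mathsf G_T$, $T\subseteq[1\!:\!m]$, satisfy*

$$\langle\mathsf G_T,\mathsf Y_S(\mathbf u,\mathbf v)\rangle=\Big(\sum_{i\in S\cap T}(u_i-\theta_iv_i)-1\Big)^2+\kappa|S\cap T|\tag{7}$$

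*for all $S,T,\mathbf u,\mathbf v$, then $\inf\{\langle\mathsf G_T,\mathsf Y\rangle:\mathsf Y\in\mathcal R\}>0$ holds for at most a fraction $(k+2)N2^{-k}$ of the sets $T$.*

*Proof.* Write $\mathcal R$ as in (1) and abbreviate $\mathbf x=(\mathbf u,\mathbf v)$. Choose semialgebraic maps $\mathsf X_S:\mathbb R^{2m}_{++}\to\mathcal A\cap\mathcal S^N_+$ with $\pi\circ\mathsf X_S=\mathsf Y_S$. The maps

$$\mathsf F_S(\mathbf x,s)=s\,\mathsf X_S(\mathbf x/s)^{1/2},\qquad s>0,$$

are semialgebraic as well. Apply Lemma 5.1 to all their entries, and take a common multiple $\nu$ of the exponents and the product $\delta$ of the polynomials. Whenever $\delta(\bar{\mathbf x})\ne0$, we obtain expansions

$$\mathsf F_S(\mathbf x,\tau^\nu)=\sum_{j\ge-\rho}\mathsf F_{S,j}(\mathbf x)\tau^j\tag{8}$$

for $\mathbf x$ near $\bar{\mathbf x}$ and small $\tau>0$. After multiplication by $\tau^\rho$, they are analytic near $(\bar{\mathbf x},0)$.

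The polynomial $\delta(\theta_1v_1,\dots,\theta_mv_m,\mathbf v)$ is nonzero. View it as a polynomial in $\mathbf v$, and let $\eta(\boldsymbol\theta)$ be one of its nonzero coefficients. If $\eta(\boldsymbol\theta)\ne0$, there is $\bar{\mathbf x}=(\bar{\mathbf u},\bar{\mathbf v})\in\mathbb R^{2m}_{++}$ with $\bar u_i=\theta_i\bar v_i$ for all $i$ and $\delta(\bar{\mathbf x})\neq0$. Put

$$\mathsf C_S=\mathsf F_{S,\nu}(\bar{\mathbf x}),\qquad\mathsf B_{S,i}=\frac{\partial\mathsf F_{S,0}}{\partial u_i}(\bar{\mathbf x}).$$

These matrices do not depend on $T$.

Let $\mathcal T$ consist of the sets $T$ whose infimum $c_T$ is positive. For $T\in\mathcal T$, take $\mathsf M_T$ from Lemma 1.1. Fix such a $T$ and any $S$, and write

$$\Phi(\mathbf x,\tau)=\mathsf M_T\mathsf F_S(\mathbf x,\tau^\nu),\qquad\ell(\mathbf x)=\sum_{i\in S\cap T}(u_i-\theta_iv_i).$$

By (7) and Lemma 1.1,

$$\|\Phi(\mathbf x,\tau)\|^2=(\ell(\mathbf x)-\tau^\nu)^2+(\kappa|S\cap T|-c_T)\tau^{2\nu}.\tag{9}$$

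For each fixed $\mathbf x$, this stays bounded as $\tau\searrow0$. So $\mathsf M_T$ annihilates all terms of (8) with $j<0$, and $\Phi$ extends analytically to a neighborhood of $(\bar{\mathbf x},0)$.

Since $\ell(\bar{\mathbf x})=0$, equation (9) gives $\Phi(\bar{\mathbf x},\tau)=O(\tau^\nu)$. Hence $\Phi(\bar{\mathbf x},\tau)=\tau^\nu\mathsf M_T\mathsf C_S+O(\tau^{\nu+1})$. For fixed $\mathbf h\in\mathbb R^m$, Taylor expansion in $\mathbf u$ now yields

$$\Phi\big((\bar{\mathbf u}+\tau^\nu\mathbf h,\bar{\mathbf v}),\tau\big)=\tau^\nu\,\mathsf M_T\Big(\mathsf C_S+\sum_{i=1}^mh_i\mathsf B_{S,i}\Big)+O(\tau^{\nu+1}).$$

At this point $\ell$ takes the value $\tau^\nu\sum_{i\in S\cap T}h_i$. Insert both expressions into (9), divide by $\tau^{2\nu}$ and let $\tau\searrow0$. The result is (2). By Lemma 2.2, $\mathcal T$ contains at most $(k+2)N4^k$ of the $8^k$ subsets of $[1\!:\!m]$. □

## 3 Implications on attainability

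### 3.1 Duality, irreducibility and the doubly nonnegative cone

The duality argument of [3, Section 3.1] and [12] applies to relaxations as well. We record the form we need.

**Proposition 3.1.** *Let $\mathcal C$ be a convex cone with $\mathcal{CP}^n\subseteq\mathcal C\subseteq\mathcal S^n_+$, let $\mu(\mathcal C)$ be finite, and put $\mathsf A=\mathsf G-\mu(\mathcal C)\mathbf a\mathbf a^\top$. Then $\mathsf A\in\mathcal C^*$, and $\mathsf A-\varepsilon\mathbf a\mathbf a^\top\notin\mathcal C^*$ for all $\varepsilon>0$. The value $\mu(\mathcal C)$ is attained if and only if some $\mathsf Y\in\mathcal C$ satisfies $\langle\mathsf A,\mathsf Y\rangle=0<\mathbf a^\top\mathsf Y\mathbf a$.*

*Proof.* Let $\mathsf Y\in\mathcal C$. If $\mathbf a^\top\mathsf Y\mathbf a>0$, then a positive multiple of $\mathsf Y$ is feasible for (R), so $\langle\mathsf A,\mathsf Y\rangle\ge0$. If $\mathbf a^\top\mathsf Y\mathbf a=0$, then $\mathsf Y$ is a recession direction of the feasible set, so $\langle\mathsf A,\mathsf Y\rangle=\langle\mathsf G,\mathsf Y\rangle\ge0$. The other claims follow from the definition of $\mu(\mathcal C)$ and scaling. □

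Thus the Frank-Wolfe property of $\mathcal C$ is the analogue, for $\mathcal C^*$ and nonnegative $\mathbf a$, of Hildebrand's irreducibility lemma [10, Lemma 4.3]. For the doubly nonnegative cone, it fails as soon as this cone differs from $\mathcal{CP}^n$.

**Theorem 3.1.** *The cone $\mathcal{DNN}^n$ has the Frank-Wolfe property if and only if $n\le4$.*

*Proof.* For $n\le4$ we have $\mathcal{DNN}^n=\mathcal{CP}^n$ by [18], and $\mathcal{CP}^n$ has the property by [3, Theorems 3.1 and 3.2]. For $n\ge5$, let $\mathbf a=\mathbf e_5$ and

$$\mathbf y^\top\mathsf G\mathbf y=(y_1+y_2-y_5)^2+(y_1-y_2-y_3+y_4)^2+y_1y_2+y_5(y_3+y_4).\tag{10}$$

Then $\mathsf G\in(\mathcal{DNN}^n)^*$, so $\mu(\mathcal{DNN}^n)\ge0$. For $r>0$, let $\mathsf Y$ be the Gram matrix of the vectors

$$\mathbf g_1=\mathbf e_1,\quad\mathbf g_2=\mathbf e_2,\quad\mathbf g_3=\mathbf e_1+r\mathbf e_3,\quad\mathbf g_4=\mathbf e_2+r\mathbf e_3,\quad\mathbf g_5=\mathbf e_1+\mathbf e_2-r^{-1}\mathbf e_3$$

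and $\mathbf g_i=\mathbf o$ for $i>5$. It is doubly nonnegative, and $\langle\mathsf G,\mathsf Y\rangle/Y_{55}=1/(2r^2+1)$. Letting $r\to\infty$ shows that $\mu(\mathcal{DNN}^n)=0$.

Conversely, let $\mathsf Y\in\mathcal{DNN}^n$ be the Gram matrix of arbitrary vectors $\mathbf g_i$, and suppose that $\langle\mathsf G,\mathsf Y\rangle=0$. Then

$$\mathbf g_5=\mathbf g_1+\mathbf g_2,\qquad\mathbf g_1-\mathbf g_2=\mathbf g_3-\mathbf g_4,\qquad\mathbf g_1^\top\mathbf g_2=\mathbf g_5^\top\mathbf g_3=\mathbf g_5^\top\mathbf g_4=0 .$$

Since all inner products are nonnegative, $\mathbf g_1$ and $\mathbf g_2$ are orthogonal to $\mathbf g_3$ and $\mathbf g_4$. Therefore

$$Y_{55}=\|\mathbf g_1-\mathbf g_2\|^2=(\mathbf g_1-\mathbf g_2)^\top(\mathbf g_3-\mathbf g_4)=0,$$

and $\mathsf Y$ is infeasible. □

The Gram matrices in the first part of the proof are supported on a five-cycle. The degeneracy behind the example is familiar from semidefinite completion on cycles [22].

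**Remark 1.** For $n\ge6$, no level of Parrilo's hierarchy [19] repairs this example. Let $\mathcal K^r$ be the closed cone of matrices $\mathsf A$ for which $\|\mathbf x\|^{2r}\sum_{i,j}A_{ij}x_i^2x_j^2$ is a sum of squares. Then $\mathcal K^0=(\mathcal{DNN}^n)^*\subseteq\mathcal K^r$. If $\mathsf A\in\mathcal K^r$ has a zero last row, the coefficient of $x_n^{2r}$ shows that $\mathsf A\in\mathcal K^0$ (cf. [14]). By Proposition 3.1, the cone $(\mathcal K^r)^*$ thus also has the unattained value zero on (10).

### 3.2 Arbitrary relaxations of subexponential size

Any single example can be repaired by adding one valid inequality. We therefore need a family of examples.

Let $m=3k$ and $n\ge9k+1$. Denote the first $3m$ coordinates of $\mathbf y\in\mathbb R^n$ by $u_i,v_i,w_i$, $i\in[1\!:\!m]$. For $T\subseteq[1\!:\!m]$ and $\boldsymbol\theta\in\mathbb R^m_{++}$, let $\mathbf a=\mathbf e_n$ and

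$$\mathbf y^\top\mathsf G_T\mathbf y=\Big(\sum_{i\in T}(u_i-\theta_iv_i)-y_n\Big)^2+\sum_{i\in T}\Big[(w_i-y_n)^2+2w_i(u_i+v_i)\Big].\tag{11}$$

For these data, (SQP) is a QP over the orthant $\mathbb R^{n-1}_+$.

**Lemma 3.1.** *For all $T$ and $\boldsymbol\theta$, the instance (11) has the following properties.*

*(i) Its optimal value is $p^*=1$.*

*(ii) Every $\mathsf Y\in\mathcal{DNN}^n$ with $Y_{nn}=1$ satisfies $\langle\mathsf G_T,\mathsf Y\rangle>0$.*

*Proof.* (i) For $\sigma\ge0$ put $\phi(\sigma)=1-\max\{1-\sigma,0\}^2$. Minimization over $w\ge0$ shows that $(w-1)^2+2w\sigma\ge\phi(\sigma)$. The function $\phi$ is concave and $\phi(0)=0$, so it is subadditive.

Let $\mathbf y$ be feasible and $\sigma=\sum_{i\in T}(u_i+v_i)$. The last sum in (11) is at least $\phi(\sigma)$, and the first square is at least $\max\{1-\sigma,0\}^2$. Hence $p^*\ge1$. The value one is reached at $u_i=v_i=0$, $w_i=1$.

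(ii) Each term of (11) contributes a nonnegative amount to $\langle\mathsf G_T,\mathsf Y\rangle$. Suppose that all contributions vanish, and write $\mathsf Y$ as the Gram matrix of vectors indexed by the coordinates. For $i\in T$, the vector $\mathbf g_n$ equals $\mathbf g_{w_i}$, which is orthogonal to $\mathbf g_{u_i}$ and $\mathbf g_{v_i}$. Moreover, $\mathbf g_n=\sum_{i\in T}(\mathbf g_{u_i}-\theta_i\mathbf g_{v_i})$. Hence $Y_{nn}=\mathbf g_n^\top\mathbf g_n=0$, a contradiction. □

We arrive at the main result.

**Theorem 3.2.** *Let $k\ge1$ and $n\ge9k+1$, and let $\mathcal C\supseteq\mathcal{CP}^n$ be a convex cone of size $N$. There is a nonzero polynomial $\eta$ with the following property. For every $\boldsymbol\theta\in\mathbb R^{3k}_{++}$ with $\eta(\boldsymbol\theta)\ne0$, and for all but at most a fraction $(k+2)N2^{-k}$ of the sets $T\subseteq[1\!:\!3k]$, the instance (11) satisfies:*

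*(i) $\mu(\mathcal C)\le0$, whereas $p^*=1$;*

*(ii) if $\mathcal C\subseteq\mathcal{DNN}^n$, then $\mu(\mathcal C)=0$ and this value is not attained.*

*In particular, if $\mathcal C\subseteq\mathcal{DNN}^n$ has the Frank-Wolfe property, then $N\ge2^k/(k+2)$.*

*Proof.* The set $\mathcal R=\{\mathsf Y\in\mathcal C:Y_{nn}=1\}$ has size $N$. For $S\subseteq[1\!:\!m]$ and $(\mathbf u,\mathbf v)\in\mathbb R^{2m}_{++}$, define $\mathbf y\in\mathbb R^n_+$ as follows. Its $i$th triple of coordinates is $(u_i,v_i,0)$ for $i\in S$ and $(0,0,1)$ for $i\notin S$. Further, $y_n=1$, and any remaining coordinates are zero.

Then $\mathsf Y_S(\mathbf u,\mathbf v)=\mathbf y\mathbf y^\top$ lies in $\mathcal R$, and (7) holds with $\kappa=1$. Theorem 2.1 and Lemma 3.1(i) give (i), and Lemma 3.1(ii) then gives (ii). If $N<2^k/(k+2)$, the excluded fraction is less than one, so (ii) applies to at least one instance. □

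**Remark 2.** We may take $\boldsymbol\theta$ rational and in $[1,2]^m$, so that all coefficients in (11) are bounded by an absolute constant. Alternatively, draw $\boldsymbol\theta$ uniformly from $[1,2]^m$ and $T$ uniformly from the subsets of $[1\!:\!m]$. This distribution does not depend on $\mathcal C$, and the conclusions hold with probability at least $1-(k+2)N2^{-k}$.

**Remark 3.** The instances (11) are easy to solve by inspection. As usual in the theory of lifts, the theorem concerns one feasible set $\mathcal R$ that has to serve all objectives. It places no restriction on relaxations built after looking at $\mathsf G$.

## 4 Matching upper bounds

### 4.1 Improving every inexact doubly nonnegative bound

Call a convex cone $\mathcal C$ with $\mathcal{CP}^n\subseteq\mathcal C\subseteq\mathcal{DNN}^n$ *improving* if, for all $\mathsf G$ and $\mathbf a$,

$$-\infty<\mu(\mathcal{DNN}^n)<p^*\quad\Longrightarrow\quad\mu(\mathcal C)>\mu(\mathcal{DNN}^n).$$

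An improving cone gives a positive bound on every instance (11). Although exactness is out of reach for $n\ge5$ by [2], improving cones of exponential size exist. So the exponential order in Theorem 3.2(i) is the correct one.

**Theorem 4.1.** *For every $n$ there is an improving cone of size at most $3n^32^n$. For $n\ge10$, every improving cone of size $N$ satisfies $N\ge2^k/(k+2)$, where $k=\lfloor(n-1)/9\rfloor$.*

*Proof.* If $N<2^k/(k+2)$, then Theorem 3.2 and Lemma 3.1 provide an instance with $\mu(\mathcal C)=\mu(\mathcal{DNN}^n)=0<p^*$. This proves the lower bound.

For the construction, consider the directed graph on the subsets of $[1\!:\!n]$ with an arc $(I,j)$ from $I$ to $I\cup\{j\}$ for each $j\notin I$. Let $\mathsf D_{I,j}\mathbf y\ge\mathbf o$ denote the system

$$y_i\ge y_j\ \ (i\in I),\qquad y_j\ge0,\qquad y_j\ge y_l\ge0\ \ (l\notin I\cup\{j\}).$$

It has fewer than $2n$ rows, and each unit vector is a nonnegative combination of them. Attach to each arc a matrix $\mathsf Y_{I,j}\in\mathcal S^n_+$ such that $\mathsf D_{I,j}\mathsf Y_{I,j}\mathsf D_{I,j}^\top$ is entrywise nonnegative. Require flow conservation:

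$$\sum_{i\in I}\mathsf Y_{I\setminus\{i\},i}=\sum_{j\notin I}\mathsf Y_{I,j}\qquad\text{for }\emptyset\ne I\ne[1\!:\!n].\tag{12}$$

Let $\mathcal F$ be the cone of all resulting matrices $\mathsf Y=\sum_j\mathsf Y_{\emptyset,j}$. Its size is at most $n2^{n-1}(n+4n^2)\le3n^32^n$.

Every $\mathsf Y_{I,j}$ is doubly nonnegative, so $\mathcal F\subseteq\mathcal{DNN}^n$. Given $\mathbf y\in\mathbb R^n_+$, send $\mathbf y\mathbf y^\top$ along a path which adds the indices in order of nonincreasing $y_i$. This shows that $\mathcal{CP}^n\subseteq\mathcal F$.

Now suppose that $\mu=\mu(\mathcal{DNN}^n)$ is finite and smaller than $p^*$. By Proposition 3.1,

$$\mathsf A=\mathsf G-\mu\,\mathbf a\mathbf a^\top=\mathsf L^\top\mathsf L+\mathsf E$$

for some matrix $\mathsf L$ and some nonnegative symmetric matrix $\mathsf E$. Since $\mu<p^*$,

$$\mathbf y\in\mathbb R^n_+,\ \ \mathbf y^\top\mathsf A\mathbf y=0\quad\Longrightarrow\quad\mathbf a^\top\mathbf y=0 .\tag{13}$$

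It suffices to find $\Lambda>0$ with

$$\mathbf a^\top\mathsf Y\mathbf a\le\Lambda\langle\mathsf A,\mathsf Y\rangle\qquad\text{for all }\mathsf Y\in\mathcal F,\tag{14}$$

because then $\mu(\mathcal F)\ge\mu+1/\Lambda$.

Assume first that $\mathsf E$ is nonzero. Call $I$ *stable* if $E_{il}=0$ for all $i,l\in I$. The empty set is stable, subsets of stable sets are stable, and $[1\!:\!n]$ is not. Summing (12) over the nonempty stable sets shows that $\mathsf Y$ is the sum of the matrices $\mathsf Y_{I,j}$ over the arcs leading from a stable set to one that is not stable.

Fix such an arc, and abbreviate $\mathsf D=\mathsf D_{I,j}$ and $\mathsf Z=\mathsf Y_{I,j}$. There is $i\in I\cup\{j\}$ with $E_{ij}>0$, and the constraints on $\mathsf Z$ imply $Z_{ij}\ge Z_{jj}$. Let $\widehat{\mathsf L}$ be $\mathsf L$ with the additional row $\sqrt{E_{ij}}\,\mathbf e_j^\top$. Then

$$\operatorname{trace}(\widehat{\mathsf L}\mathsf Z\widehat{\mathsf L}^\top)\le\langle\mathsf A,\mathsf Z\rangle .$$

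If $\mathsf D\mathbf y\ge\mathbf o$ and $\widehat{\mathsf L}\mathbf y=\mathbf o$, then $y_j=0$, so $\mathbf y$ is nonnegative and supported on the stable set $I$. Hence $\mathbf y^\top\mathsf A\mathbf y=0$, and (13) gives $\mathbf a^\top\mathbf y=0$. By Farkas' lemma, there are $\boldsymbol\beta\ge\mathbf o$ and $\boldsymbol\lambda$, independent of $\mathsf Z$, with $\mathbf a+\mathsf D^\top\boldsymbol\beta=\widehat{\mathsf L}^\top\boldsymbol\lambda$. Also $\mathbf a=\mathsf D^\top\boldsymbol\alpha$ for some $\boldsymbol\alpha\ge\mathbf o$. As $\mathsf D\mathsf Z\mathsf D^\top$ is nonnegative,

$$\mathbf a^\top\mathsf Z\mathbf a\le(\boldsymbol\alpha+\boldsymbol\beta)^\top\mathsf D\mathsf Z\mathsf D^\top(\boldsymbol\alpha+\boldsymbol\beta)=\boldsymbol\lambda^\top\widehat{\mathsf L}\mathsf Z\widehat{\mathsf L}^\top\boldsymbol\lambda\le\|\boldsymbol\lambda\|^2\langle\mathsf A,\mathsf Z\rangle .$$

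Summation over the finitely many arcs gives (14).

If $\mathsf E$ is zero, the same Farkas argument applies directly to $\mathsf Z=\mathsf Y$, with $\widehat{\mathsf L}=\mathsf L$ and $\mathsf D$ the identity matrix. □

### 4.2 Problems with indicator variables

We close with a class of QPs for which the cost of attainability itself can be determined, up to a constant factor in the exponent. Consider quadratic objectives on

$$P_d=\{(\mathbf x,\mathbf z)\in\mathbb R^d\times\{0,1\}^d:\ x_j(1-z_j)=0\text{ for all }j\}.$$

A *relaxation of $P_d$* is a set $\mathcal R\subseteq\mathcal S^{2d+1}$ which contains $\mathbf y\mathbf y^\top$ for all $\mathbf y=(1,\mathbf x,\mathbf z)$ with $(\mathbf x,\mathbf z)\in P_d$. We index the first coordinate by $0$. The Shor relaxation $\mathcal R_0$ is given by

$$\mathsf Y\in\mathcal S^{2d+1}_+,\qquad Y_{00}=1,\qquad Y_{z_jz_j}=Y_{0z_j},\qquad Y_{x_jz_j}=Y_{0x_j}\qquad(j\in[1\!:\!d]).$$

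Among the simplest objectives are those of weighted subset selection with a single observation,

$$(\mathbf b^\top\mathbf x-1)^2+\sum_{j:\,b_j\ne0}z_j,\qquad\mathbf b\in\mathbb R^d.\tag{15}$$

Their minimum over $P_d$ is one. Indeed, either a penalized indicator equals one or $\mathbf b^\top\mathbf x=0$, and the origin has value one. For each fixed $\mathbf b$, Atamtürk and Gómez [1] give a small exact convexification of such rank-one objectives.

**Theorem 4.2.** *Let $d\ge6$ and $k=\lfloor d/6\rfloor$.*

*(i) If a relaxation $\mathcal R$ of $P_d$ has size $N<2^k/(k+2)$, then its value is nonpositive for some objective (15). If in addition $\mathcal R\subseteq\mathcal R_0$, this value is zero and is not attained.*

*(ii) There is a relaxation $\mathcal R\subseteq\mathcal R_0$ of size at most $(d+1)2^d$ which is exact for every quadratic objective and attains every finite optimal value.*

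*Proof.* (i) Let $m=3k$, and denote the first $2m$ coordinates of $\mathbf x$ by $u_i,v_i$. Given $T$ and $\boldsymbol\theta$, choose $\mathbf b$ with $\mathbf b^\top\mathbf x=\sum_{i\in T}(u_i-\theta_iv_i)$. Given $S$, keep $u_i,v_i$ for $i\in S$, set their indicators to one, and set all other variables to zero. The lifted points satisfy (7) with $\kappa=2$, so Theorem 2.1 gives the first claim.

On $\mathcal R_0$, every term of the lifted objective is nonnegative. Suppose that all of them vanish. For $b_j\ne0$ we get $Y_{z_jz_j}=0$, and hence $Y_{0x_j}=Y_{x_jz_j}=0$. But the vanishing of the square forces $\sum_jb_jY_{0x_j}=Y_{00}=1$, a contradiction.

(ii) For $S\subseteq[1\!:\!d]$, let $\mathsf V_S$ map $(t,\mathbf x_S)\in\mathbb R^{1+|S|}$ to $(t,\mathbf x,t\sum_{j\in S}\mathbf e_j)$, where $\mathbf x$ extends $\mathbf x_S$ by zeros. Put

$$\mathcal R=\Big\{\mathsf Y=\sum_S\mathsf V_S\mathsf X_S\mathsf V_S^\top:\ \mathsf X_S\in\mathcal S_+^{1+|S|},\ Y_{00}=1\Big\}.$$

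This is a relaxation of the stated size, and it is contained in $\mathcal R_0$. If an objective is unbounded below on $P_d$, it is so on $\mathcal R$.

Otherwise, let $\mathsf G$ be its matrix and $p^*$ its optimal value. Then each matrix $\mathsf V_S^\top(\mathsf G-p^*\mathbf e_0\mathbf e_0^\top)\mathsf V_S$ is positive-semidefinite, so $\langle\mathsf G,\mathsf Y\rangle\ge p^*$ on $\mathcal R$. Since $P_d$ is a finite union of affine subspaces, $p^*$ is attained on $P_d$, and thus on $\mathcal R$. □

## 5 Appendix: Puiseux expansions with parameters

The following lemma is a known form of the Puiseux theorem; see [20] for a subanalytic version. We include the short proof.

**Lemma 5.1.** *Let $g:\mathbb R^d_{++}\times(0,\infty)\to\mathbb R$ be semialgebraic. There are a positive integer $\nu$ and a nonzero polynomial $\delta$ on $\mathbb R^d$ with the following property. For each $\bar{\mathbf x}\in\mathbb R^d_{++}$ with $\delta(\bar{\mathbf x})\ne0$, there is an integer $\rho\ge0$ such that $\tau^\rho g(\mathbf x,\tau^\nu)$ agrees, for $\mathbf x$ near $\bar{\mathbf x}$ and small $\tau>0$, with a function analytic near $(\bar{\mathbf x},0)$.*

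*Proof.* The graph of $g$ is semialgebraic and has empty interior. Hence there is a nonzero squarefree polynomial $p(\mathbf x,s,t)$ with $p(\mathbf x,s,g(\mathbf x,s))=0$ everywhere. Its degree $r$ in $t$ is positive.

Let $\Delta(\mathbf x,s)$ be the product of three nonzero polynomials: the leading coefficient of $p$ in $t$, its discriminant in $t$, and a polynomial outside whose zero set $g$ is continuous. Write $\Delta=s^\alpha\Delta_0$, where $\Delta_0$ is not divisible by $s$. Put $\delta(\mathbf x)=\Delta_0(\mathbf x,0)$ and $\nu=r!$.

If $\delta(\bar{\mathbf x})\ne0$, then $\Delta_0$ has no zero on a complex polydisc around $(\bar{\mathbf x},0)$. Over the part where $s\ne0$, the roots of $p$ form an unbranched covering with $r$ sheets. This part has fundamental group $\mathbb Z$, so the substitution $s=\tau^\nu$ makes the covering trivial. The roots thus become holomorphic functions of $(\mathbf x,\tau)$ for $\tau\ne0$.

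The leading coefficient of $p$ is a power of $s$ times a function without zeros on the polydisc. Hence the roots are $O(|\tau|^{-\rho})$ near $(\bar{\mathbf x},0)$ for some $\rho$. After multiplication by $\tau^\rho$, they extend holomorphically by Riemann's removable singularity theorem.

Finally, $g(\mathbf x,\tau^\nu)$ is continuous on the connected set of real points near $(\bar{\mathbf x},0)$ with $\tau>0$. The roots are distinct there, so it coincides with one of them. □

## 6 Conclusion and outlook

The copositive reformulation of a simplicial QP is exact, has no duality gap, and attains its finite optimal values on both sides. The zero gap and dual attainability pass to its semidefinite relaxations. Primal attainability does not: inside the doubly nonnegative cone, every objective-independent relaxation of subexponential size loses it.

We have not determined whether, for $n\ge5$, any semidefinite representable cone between $\mathcal{CP}^n$ and $\mathcal{DNN}^n$ has the Frank-Wolfe property. In particular, we do not claim it for the cone $\mathcal F$ of Theorem 4.1. Theorem 4.2 answers the corresponding question for indicator variables. The best constants in the exponents also remain open.
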